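# A SHORT PROOF OF THE OPTIMAL RATE IN PENALIZED LIKELIHOOD FUNCTIONAL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short, self-contained proof of the prediction error bound of Du and Wang (2014) for penalized likelihood in the generalized functional linear model. The assumptions are theirs: a Sobolev coefficient function, a variance function bounded above and away from zero, a Sacks-Ylvisaker covariance, and bounded kurtosis of linear functionals of the predictor. The argument needs no eigenvalues, no empirical operators and no linearized estimator. It covers every sequence of smoothing parameters for which the variance term of the bound stays bounded, including the optimal one. This restriction is absent from the original statement but is necessary: for every other sequence, the bound fails in some model satisfying the assumptions. The matching minimax lower bound is proved by a volume comparison.

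*Key words and phrases:* Generalized functional regression, minimax rate of convergence, penalized likelihood, prediction error, small-ball method.

## 1. Introduction

Roughness penalties are a standard device for regressing a scalar on a random curve; see Ramsay and Silverman (2005). For squared error loss, their prediction rates were obtained by Crambes, Kneip, and Sarda (2009), Yuan and Cai (2010), and Cai and Yuan (2012). For exponential family responses, Müller and Stadtmüller (2005) studied truncated expansions, and Cardot and Sarda (2005) studied penalized B-splines.

Du and Wang (2014) established the optimal prediction rate of the penalized likelihood estimator. Their proof derives an integro-differential equation for the estimator, linearizes it, and expands the solution in the eigenfunctions of a random operator. The eigenvalues are controlled through the perturbation theory of Hall and Hosseini-Nasab (2006) and the asymptotics of Ritter, Wasilkowski, and Woźniakowski (1995). An infinite series of corrections then leads back to the actual estimator.

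Later results rest on different hypotheses. Shang and Cheng (2015, Proposition 3.5) assume a suitable eigensystem, an exponential moment for the predictor, and a narrower range of smoothing parameters. Wu, Luo, and Zhang (2026) allow many predictors and more general responses, but assume sub-Gaussian predictors and a prescribed eigenvalue decay. The elementary analysis of ridge regression by Mourtada and Rosasco (2022) is for squared loss and bounded covariates.

We prove the bound of Du and Wang, under their assumptions A1−A4 below, from a single estimate for a randomly weighted sum of linear predictors. The estimate comes from regressing the predictor on a few local summaries in each of $k$ subintervals and applying Taylor's formula to the residual. It is used twice. With the response errors as weights, it controls the noise. With random signs as weights, it bounds the prediction error by its in-sample version. Comparing the objective function at the estimator and at the truth then finishes the proof.

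The original statement places no condition on the smoothing parameter. Our proof requires the variance term of the bound to stay bounded, and we show that the statement is false for every sequence violating this requirement. The theorem is therefore obtained for exactly those sequences for which it is true.

Several ingredients are borrowed. The comparison of objective values is the basic inequality of van de Geer (2000). Bounding an empirical quadratic form from below by symmetrization and contraction is the small-ball method of Mendelson (2015) and Koltchinskii and Mendelson (2015). First absolute moments serve a similar purpose in Yaskov (2014), and Kalogridis (2026) applies symmetrization and contraction to penalized M-estimators. Crambes, Kneip, and Sarda (2009) already used finite-dimensional approximation of the predictor in place of eigenvalue assumptions. The volume argument for the lower bound is that of Duchi and Wainwright (2013). Our contribution is the reduction of the upper bound to Lemma A.1, the direct proof of that lemma, and the counterexample.

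Section 2 sets up the model, Section 3 states the results, and Section 4 comments on their scope. All proofs are in the Appendices. The proof of the main result, Theorem 2, consists of Appendices A.2 and B.

## 2. The Model

Let $(Y_i,X_i)$, $i=1,\ldots,n$, be independent copies of $(Y,X)$, where $X$ is a square integrable process on $[0,1]$ with mean zero and covariance $K$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L_2[0,1]$, and $|\cdot|$ for the Euclidean norm. For an integer $m\ge1$, let $W_2^m$ be the Sobolev space of order $m$ on $[0,1]$. For $\theta=(\alpha,\beta)\in\mathbb R\times W_2^m$, put
$$
\eta(X;\theta)=\alpha+\langle X,\beta\rangle,\qquad J(\theta)=J(\beta)=\|\beta^{(m)}\|_2^2 .
$$
The conditional density of $Y$ given $X$ is
$$
\exp\Big[\frac{y\,\eta(X;\theta_0)-b(\eta(X;\theta_0))}{a(\phi)}+c(y,\phi)\Big], \tag{2.1}
$$
where $\theta_0=(\alpha_0,\beta_0)$ is unknown and $\phi$ is fixed. Thus $Y$ has conditional mean $b'(\eta(X;\theta_0))$ and conditional variance $a(\phi)b''(\eta(X;\theta_0))$.

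Given a deterministic $\lambda=\lambda_n>0$, the estimator $\hat\theta=(\hat\alpha,\hat\beta)$ minimizes
$$
\ell(\theta)=-\frac1n\sum_{i=1}^n\big\{Y_i\,\eta(X_i;\theta)-b(\eta(X_i;\theta))\big\}+\frac\lambda2J(\theta). \tag{2.2}
$$
In their theory, Du and Wang set the intercept to zero. We allow it to be either estimated or held at its true value.

## 3. Minimax Rate of Convergence

Define the population and in-sample seminorms by
$$
\|\beta\|_K^2=E\langle X,\beta\rangle^2,\qquad \|\theta\|^2=E\,\eta(X;\theta)^2=\alpha^2+\|\beta\|_K^2,\qquad \|\theta\|_n^2=\frac1n\sum_{i=1}^n\eta(X_i;\theta)^2 .
$$
The assumptions are those of Du and Wang (2014), except that their bound on $b^{(3)}$ is dropped.

**A1.** $\beta_0\in W_2^m$.

**A2.** $a(\phi)>0$, and $0<c_1\le b''\le c_2<\infty$ on $\mathbb R$.

**A3.** $K$ satisfies the Sacks-Ylvisaker conditions of order $r-1$ for an integer $r\ge1$.

**A4.** There is a constant $L\ge1$ such that $E\langle X,f\rangle^4\le L\|f\|_K^4$ for all $f\in L_2[0,1]$.

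We use only the following two parts of the definition in A3; the full definition is in Ritter, Wasilkowski, and Woźniakowski (1995). Let $M=\partial_s^{r-1}\partial_t^{r-1}K$.

(a) The derivatives $\partial_s^i\partial_t^jK$, $0\le i,j\le r-1$, are continuous on $[0,1]^2$. On each of the triangles $s<t$ and $s>t$, the partial derivatives of $M$ up to order two are continuous and extend continuously to the closure.

(b) The jump $w(s)=\partial_sM(s,s+)-\partial_sM(s,s-)$ is at least some $w_0>0$.

By (a), $X$ has $r-1$ mean square derivatives, and the covariance $M$ of $X^{(r-1)}$ is Lipschitz. Hence, for some constant $c_K$,
$$
E\{X^{(r-1)}(t)-X^{(r-1)}(s)\}^2=M(t,t)-2M(s,t)+M(s,s)\le c_K|t-s|. \tag{3.1}
$$
Throughout, $q=m+r$. We begin with the lower bound.

**Theorem 1.** *Assume* A2 *and* A3, *and let $\alpha_0=0$. For every positive sequence $\omega_n\to0$,*
$$
\lim_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{\beta_0\in W_2^m,\ J(\beta_0)\le1}P\Big(\|\tilde\beta-\beta_0\|_K^2\ge \omega_n\,n^{-2q/(2q+1)}\Big)=1,
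$$
*where $\tilde\beta$ ranges over all estimators.*

Here the distribution of $X$ is fixed and $J(\beta_0)\le1$. This implies Theorem 1 of Du and Wang, whose supremum is over a larger set. The main result is the upper bound.

**Theorem 2.** *Assume* A1−A4, *and suppose that*
$$
\liminf_{n\to\infty}\,n\lambda^{1/(2q)}>0. \tag{3.2}
$$
*Then the minimizer of* (2.2) *satisfies*
$$
(\hat\alpha-\alpha_0)^2+\|\hat\beta-\beta_0\|_K^2=O_p\big(\lambda+n^{-1}\lambda^{-1/(2q)}+n^{-1}\big). \tag{3.3}
$$
*The bound is uniform over $\alpha_0$ and over sets of $\beta_0$ on which $J$ is bounded.*

The choice $\lambda\asymp n^{-2q/(2q+1)}$ satisfies (3.2) and gives the rate $n^{-2q/(2q+1)}$, which Theorem 1 shows to be optimal. As $b'$ is Lipschitz, (3.3) also bounds the mean squared error in predicting the mean response.

Condition (3.2) says only that the middle term of (3.3) does not blow up along a subsequence. It cannot be weakened.

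**Theorem 3.** *Let $m,r\ge1$, and let $\lambda_n>0$ be any sequence violating* (3.2). *There is a model with Gaussian responses, satisfying* A1−A4, *in which $\|\hat\beta-\beta_0\|_K^2$ is not $O_p(\lambda+n^{-1}\lambda^{-1/(2q)}+n^{-1})$. This holds whether or not the intercept is estimated.*

## 4. Discussion

The proof of Theorem 2 uses less than is assumed. Of the covariance, it needs only the mean square smoothness (3.1). Of the response, it needs only the form of the conditional mean and a bound on the conditional variance, so quasi-likelihood is covered. Of the estimator, it needs only $\ell(\hat\theta)\le\ell(\theta_0)$.

We have kept the lower bound on $b''$ in A2. As in the original theorem, this leaves out Bernoulli and Poisson responses. We also do not treat data-driven smoothing parameters or discretely observed curves.

## Appendices

### A.1. Proof of Theorem 1

Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)$. Let $\mathcal G_N$ be the span of $\varphi(Nt-j)$, $j=0,\ldots,N-1$. The supports are disjoint, so
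$$
\|g^{(l)}\|_2=N^l\,\frac{\|\varphi^{(l)}\|_2}{\|\varphi\|_2}\,\|g\|_2,\qquad g\in\mathcal G_N,\ l\ge0. \tag{A.1}
$$
For such $g$, integration by parts and A3(a) give
$$
\|g^{(r)}\|_K^2=\iint M(s,t)g'(s)g'(t)\,ds\,dt=\int_0^1 w g^2+\langle Tg,g\rangle .
$$
Here $T$ is the integral operator whose kernel is the bounded function $\partial_s\partial_tM$, taken off the diagonal. As $T$ is compact, $\|Tg\|_2\le w_0\|g\|_2/2$ on a subspace of $L_2$ of some finite codimension $d_0$. On the intersection of this subspace with $\mathcal G_{k+d_0}$, we have $\|g^{(r)}\|_K^2\ge w_0\|g\|_2^2/2$. By (A.1) with $l=q$, the functions $\beta=g^{(r)}$ therefore contain a $k$-dimensional space $\mathcal E_k$ on which $\|\cdot\|_K$ is a norm and
$$
J(\beta)\le C_0k^{2q}\|\beta\|_K^2,
$$
with $C_0$ independent of $k$.

Take $k=\lceil n^{1/(2q+1)}\rceil$, $\rho^2=k^{-2q}/C_0$ and $\delta^2=\omega_nn^{-2q/(2q+1)}$, so that $\rho/\delta\to\infty$. Draw $\beta_0$ uniformly from $\{\beta\in\mathcal E_k:\|\beta\|_K\le\rho\}$. Then $J(\beta_0)\le1$. Let $P$ be the joint law of $\beta_0$ and the data. Let $Q$ be their joint law when the data are instead generated from $\theta=0$, independently of $\beta_0$.

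The Kullback-Leibler divergence between the response distributions with canonical parameters $\eta$ and $0$ is $\{b(0)-b(\eta)+\eta b'(\eta)\}/a(\phi)\le c_2\eta^2/\{2a(\phi)\}$. Since $n\le k^{2q+1}$,
$$
\mathrm{KL}(P,Q)\le \frac{nc_2\rho^2}{2a(\phi)}\le Ck
$$
for a constant $C$.

Let $\mathcal A=\{\|\tilde\beta-\beta_0\|_K<\delta\}$. On $\mathcal A$, $\beta_0$ lies within $\delta$ of the $\|\cdot\|_K$-orthogonal projection of $\tilde\beta$ onto $\mathcal E_k$. Comparing volumes gives $Q(\mathcal A)\le(\delta/\rho)^k$. The data processing inequality, applied to the indicator of $\mathcal A$, gives $\mathrm{KL}(P,Q)\ge P(\mathcal A)\log\{1/Q(\mathcal A)\}-\log2$. Hence, for large $n$,
$$
P(\mathcal A)\le\frac{C+\log2}{\log(\rho/\delta)} .
$$
The right side does not depend on $\tilde\beta$ and tends to zero. A supremum over $\beta_0$ is at least the average over $\beta_0$, so the theorem follows. ∎

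### A.2. Proof of Theorem 2

For an integer $k\ge1$, define
$$
N_k(\theta)=\|\theta\|+k^{-q}J(\theta)^{1/2},\qquad \mathcal B_k=\{\theta:N_k(\theta)\le1\},
$$
and let $C_1=(q+1)^{1/2}+c_K^{1/2}$. Suprema over $\mathcal B_k$ are measurable, because the functions involved are continuous on the separable space $\mathbb R\times W_2^m$. The following two lemmas are proved in Appendix B.

**Lemma A.1.** *Assume* (3.1). *Let $\xi_1,\ldots,\xi_n$ be random variables with $E\{(\sum_i z_i\xi_i)^2\mid X_1,\ldots,X_n\}\le\sigma^2|z|^2$ for all $z\in\mathbb R^n$. Then*
$$
E\sup_{\theta\in\mathcal B_k}\frac1n\sum_{i=1}^n\xi_i\,\eta(X_i;\theta)\le C_1\sigma\sqrt{k/n}.
$$

**Lemma A.2.** *Assume* (3.1) *and* A4. *There is a random variable $D\ge0$ with $ED\le2C_1\sqrt{k/n}$ such that, for all $\theta$,*
$$
\|\theta\|\le2\sqrt L\,\{\|\theta\|_n+DN_k(\theta)\}.
$$

Fix $\varepsilon>0$, and take $k=\lceil\kappa\lambda^{-1/(2q)}\rceil$ with $\kappa\in(0,1]$. Then
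$$
k^{-q}\le\kappa^{-q}\lambda^{1/2},\qquad k/n\le\kappa n^{-1}\lambda^{-1/(2q)}+n^{-1}. \tag{A.2}
$$
By (3.2) and Markov's inequality, we can fix $\kappa$ so small that, for all large $n$, the event $D\le1/(4\sqrt L)$ has probability at least $1-\varepsilon$.

Write $h=\hat\theta-\theta_0$. We may assume $N_k(h)>0$. On the event just described, Lemma A.2 gives $\|h\|\le2\sqrt L\|h\|_n+N_k(h)/2$, and so
$$
N_k(h)\le4\sqrt L\,\|h\|_n+2k^{-q}J(h)^{1/2}.
$$
By (A.2) and the Cauchy-Schwarz inequality, with $C_2=16L/c_1+8\kappa^{-2q}$,
$$
N_k(h)^2\le C_2\Big\{c_1\|h\|_n^2+\frac\lambda2J(h)\Big\}. \tag{A.3}
$$

Next let $\epsilon_i=Y_i-b'(\eta(X_i;\theta_0))$. Given the predictors, these are independent and centered, with variances at most $\sigma^2=a(\phi)c_2$. Let $U\ge0$ be the supremum in Lemma A.1 for $\xi_i=\epsilon_i$. Into the inequality $\ell(\hat\theta)\le\ell(\theta_0)$, insert the bounds
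$$
b(x+u)-b(x)\ge b'(x)u+\frac{c_1}2u^2,\qquad J(\hat\theta)\ge\frac12J(h)-J(\theta_0).
$$
This gives
$$
c_1\|h\|_n^2+\frac\lambda2J(h)\le\frac2n\sum_{i=1}^n\epsilon_i\,\eta(X_i;h)+2\lambda J(\theta_0)\le2UN_k(h)+2\lambda J(\theta_0). \tag{A.4}
$$
Combine (A.3) and (A.4), and use $2C_2UN_k(h)\le N_k(h)^2/2+2C_2^2U^2$, to get
$$
\|h\|^2\le N_k(h)^2\le4C_2^2U^2+4C_2\lambda J(\theta_0).
$$
By Lemma A.1, $U\le C_1\sigma\varepsilon^{-1}\sqrt{k/n}$ with probability at least $1-\varepsilon$. Thus, for large $n$ and with probability at least $1-2\varepsilon$,
$$
\|\hat\theta-\theta_0\|^2\le4C_2\lambda J(\beta_0)+\frac{4C_1^2C_2^2\sigma^2}{\varepsilon^2}\big(n^{-1}\lambda^{-1/(2q)}+n^{-1}\big).
$$
Neither the constants nor the threshold for $n$ depend on $\theta_0$. This proves the theorem. ∎

### A.3. Proof of Theorem 3

Choose $n_1<n_2<\cdots$ such that $\tau_j=n_j^{2q}\lambda_{n_j}$ is strictly decreasing and, with $p_j=2^{-j}$,
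$$
n_jp_j\to\infty,\qquad \tau_j^{1/4}/p_j\to0 .
$$
This is possible because (3.2) fails. Let $V$ take the value $v_j=\tau_j^{3/4}$ with probability $p_j$. Let $G$ be the $(r-1)$-fold integral, from $0$, of a Brownian motion $B$. Take $X=VG$ and $Y\sim N(0,1)$, with $V$, $G$, $Y$ independent.

This is model (2.1) with $b(\eta)=\eta^2/2$ and $\theta_0=0$. Its covariance is a multiple of that of integrated Brownian motion, the standard example for A3. Condition A4 holds with $L=3EV^4/(EV^2)^2$.

Write $\|\beta\|_G^2=E\langle G,\beta\rangle^2=\|\beta\|_K^2/EV^2$. If $f^{(r)}=\beta$ and $f,\ldots,f^{(r-1)}$ vanish at $1$, integration by parts gives
$$
\langle G,\beta\rangle=(-1)^r\int_0^1f\,dB,\qquad \|\beta\|_G=\|f\|_2. \tag{A.5}
$$

We work along $n=n_j$ and drop the index $j$. Suppose that the asserted bound holds. Since $n^{-1}\lambda^{-1/(2q)}=\tau^{-1/(2q)}$ and $q\ge2$, it implies
$$
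\|\hat\beta\|_G^2=O_p(\tau^{-1/4}). \tag{A.6}
$$
Let $e_i=Y_i-\eta(X_i;\hat\theta)$ and $I=\{i:V_i=v\}$. We show that the residuals on $I$ are large, and then that this contradicts (A.6).

Put $\xi_i=Y_i-\bar Y_I$ for $i\in I$, where $\bar Y_I$ is the average response over $I$, and $\xi_i=0$ otherwise. Given the $V_i$, the vector $\xi$ is an orthogonal projection of a standard normal vector. It is independent of the $G_i$, and $|\xi|^2=np\{1+o_p(1)\}$.

From $\ell(\hat\theta)\le\ell(0)$ we get $\lambda J(\hat\beta)\le n^{-1}\sum_iY_i^2=O_p(1)$. Together with (A.6), this yields $\|\hat\beta\|_G+n^{-q}J(\hat\beta)^{1/2}=O_p(\tau^{-1/2})$. Apply Lemma A.1 to the process $G$ with $k=n$. Since $\sum_i\xi_i=0$ and $v\tau^{-1/2}=\tau^{1/4}=o(p)$,
$$
\frac1n\sum_i\xi_ie_i=\frac{|\xi|^2}n-\frac vn\sum_i\xi_i\langle G_i,\hat\beta\rangle=p\{1+o_p(1)\}.
$$
By the Cauchy-Schwarz inequality, $\sum_{i\in I}e_i^2\ge np\{1+o_p(1)\}$. Hence the vector $u=(V_ie_i)_{i\le n}$ satisfies
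$$
|u|^2\ge npv^2\{1+o_p(1)\}. \tag{A.7}
$$

Now differentiate (2.2) at $\hat\theta$ in the direction $(0,g^{(r)})$, where $g\in\mathcal G_{4n}$. Let $f$ correspond to $\hat\beta$ as in (A.5). Integration by parts and (A.1) give, for a constant $C$,
$$
\sum_iu_i\langle G_i,g^{(r)}\rangle=n\lambda\langle f^{(q)},g^{(q)}\rangle=(-1)^qn\lambda\langle f,g^{(2q)}\rangle\le Cn\tau\|\hat\beta\|_G\|g\|_2 .
$$
Let $g_1,\ldots,g_{4n}$ be an orthonormal basis of $\mathcal G_{4n}$, and put $Z_{li}=\langle G_i,g_l^{(r)}\rangle$. The last display says that $|Zu|\le Cn\tau\|\hat\beta\|_G$.

By (A.5), $Z$ is a $4n\times n$ matrix of independent standard normal variables. For such a matrix and any $x>0$, the smallest singular value is at least $\sqrt{4n}-\sqrt n-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek (2001, Theorem II.13)). Take $x=\sqrt n/2$ and use (A.7). With probability tending to one,
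$$
\|\hat\beta\|_G^2\ge\frac{|u|^2}{4C^2n\tau^2}\ge\frac{p\,\tau^{-1/2}}{8C^2}.
$$
Since $p/\tau^{1/4}\to\infty$, this contradicts (A.6). ∎

### B. Proofs of Lemmas

**Proof of Lemma A.1.** Divide $[0,1]$ into $k$ intervals $I_l$ of equal length, with left endpoints $t_l$. Let $\mathcal S$ be the linear span of the constant $1$ and the random variables
$$
X^{(j)}(t_l)\quad(0\le j<r),\qquad \int_{I_l}t^jX(t)\,dt\quad(0\le j<m),\qquad l=1,\ldots,k .
$$
Its dimension $d$ is at most $qk+1$. Let $\zeta$ be a vector whose $d$ entries form an orthonormal basis of $\mathcal S$ in $L_2(P)$. Let
$$
R(t)=X(t)-\zeta^TE\{\zeta X(t)\}
$$
be the residual from the regression of $X(t)$ on $\mathcal S$. Since $1\in\mathcal S$,
$$
\eta(X;\theta)=\zeta^Tu_\theta+\langle R,\beta\rangle,\qquad u_\theta=E\{\zeta\,\eta(X;\theta)\}, \tag{B.1}
$$
and $|u_\theta|\le\|\theta\|$ by Bessel's inequality. The residual has two further properties.

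First, it is small. For $t\in I_l$, the Taylor polynomial $\sum_{j<r}X^{(j)}(t_l)(t-t_l)^j/j!$ belongs to $\mathcal S$. By Taylor's formula in $L_2(P)$ and (3.1), its distance from $X(t)$ is at most $k^{-(r-1)}(c_K/k)^{1/2}$. The projection onto $\mathcal S$ is at least as close, so
$$
E\|R\|_2^2\le c_Kk^{1-2r}. \tag{B.2}
$$

Second, it annihilates piecewise polynomials. If $\beta_*$ is a polynomial of degree less than $m$ on each $I_l$, then $\langle X,\beta_*\rangle\in\mathcal S$, and so $\langle R,\beta_*\rangle=0$. Such functions form a finite-dimensional space, so almost surely this holds for all of them at once. Take $\beta_*$ on $I_l$ to be the Taylor polynomial of $\beta$ of degree $m-1$ at $t_l$. For $t\in I_l$,
$$
|\beta(t)-\beta_*(t)|^2\le\Big(k^{1-m}\int_{I_l}|\beta^{(m)}|\Big)^2\le k^{1-2m}\int_{I_l}|\beta^{(m)}|^2 .
$$
Integrating over $t$ gives, for $\theta\in\mathcal B_k$,
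$$
\|\beta-\beta_*\|_2\le k^{-m}J(\beta)^{1/2}\le k^r. \tag{B.3}
$$

Let $(\zeta_i,R_i)$ be the copy of $(\zeta,R)$ built from $X_i$. Replace $\beta$ by $\beta-\beta_*$ in the last term of (B.1), and use (B.3):
$$
\sup_{\theta\in\mathcal B_k}\sum_i\xi_i\,\eta(X_i;\theta)\le\Big|\sum_i\xi_i\zeta_i\Big|+k^r\Big\|\sum_i\xi_iR_i\Big\|_2 .
$$
Apply the hypothesis on $\xi$ to each coordinate of the first sum and at each point $t$ of the second. The two terms then have second moments at most $\sigma^2nd\le\sigma^2n(q+1)k$ and, by (B.2), $\sigma^2nc_Kk$. Taking square roots and dividing by $n$ proves the lemma. ∎

**Proof of Lemma A.2.** Write $\eta=\eta(X;\theta)$ and $\eta_i=\eta(X_i;\theta)$. By A4 and Minkowski's inequality,
$$
E\eta^4\le\big(|\alpha|+L^{1/4}\|\beta\|_K\big)^4\le4L\|\theta\|^4 .
$$
Hölder's inequality $(E\eta^2)^3\le(E|\eta|)^2E\eta^4$ then gives $\|\theta\|\le2\sqrt L\,E|\eta|$. Define
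$$
D=\sup_{\theta\in\mathcal B_k}\Big\{E|\eta|-\frac1n\sum_i|\eta_i|\Big\}\ge0 .
$$
By homogeneity and $n^{-1}\sum_i|\eta_i|\le\|\theta\|_n$, we have $E|\eta|\le\|\theta\|_n+DN_k(\theta)$ for all $\theta$. This gives the asserted inequality.

It remains to bound $ED$. We use symmetrization and contraction (Ledoux and Talagrand (1991)), and include the standard arguments. Let $\eta_i'$ be computed from an independent copy of the sample, and let $\xi_i$ be independent symmetric signs, independent of both samples. By Jensen's inequality, and because each pair $X_i,X_i'$ can be swapped,
$$
ED\le E\sup_{\mathcal B_k}\frac1n\sum_i\xi_i\big(|\eta_i'|-|\eta_i|\big)\le2E\sup_{\mathcal B_k}\frac1n\sum_i\xi_i|\eta_i| .
$$
The absolute values can now be removed one at a time. Condition on everything except $\xi_i$, and let $\psi(\theta)$ be the sum of the other $n-1$ terms. All terms are bounded on $\mathcal B_k$, by (B.1) and (B.3). With $\tilde\eta_i=\eta(X_i;\tilde\theta)$,
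$$
\begin{aligned}
2E_{\xi_i}\sup_\theta\{\psi(\theta)+\xi_i|\eta_i|\}&=\sup_{\theta,\tilde\theta}\{\psi(\theta)+\psi(\tilde\theta)+|\eta_i|-|\tilde\eta_i|\}\\
&\le\sup_{\theta,\tilde\theta}\{\psi(\theta)+\psi(\tilde\theta)+|\eta_i-\tilde\eta_i|\}=2E_{\xi_i}\sup_\theta\{\psi(\theta)+\xi_i\eta_i\}.
\end{aligned}
$$
The last equality holds by symmetry in $\theta$ and $\tilde\theta$. After $n$ such steps, Lemma A.1 with $\sigma=1$ gives $ED\le2C_1\sqrt{k/n}$. ∎
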